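# Rotary Language Models Are Invertible from Their Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder-only Transformers are almost surely injective, but the known efficient algorithm with an exactness guarantee needs the weights and one hidden state per prompt token. We prove that neither is needed. For almost every rotary Transformer, of any depth and any width $d\ge3$, a hidden prompt of length $n$ can be recovered **exactly, in time polynomial in $n$**, from next-token probabilities along a few fixed continuations. The same holds almost surely after finitely many gradient steps. First, we show that the output along a run of one repeated token contains a rolling hash of the prompt. Second, we extract the hash with a linear filter that does not depend on the weights. Third, we invert the hash by lattice reduction. The probabilities must be read to polynomially many bits, and we prove that every algorithm needs $n^{\Omega(1)}$ bits.

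## 1 Introduction

Nikolaou et al. (2025) proved that, for almost all parameters, a Transformer sends distinct prompts to distinct last-token states. This does not say that the prompt can be found. Their algorithm SipIt is efficient because it knows the weights and sees the state at every prompt position, so it can test one token at a time.

Someone facing a model with a hidden system prompt has neither advantage. Every number they observe depends on the whole prompt, through every layer of an unknown network. Without the weights, they cannot even evaluate a guess. We show that the prompt can nevertheless be recovered in polynomial time.

**Our approach.** We append many copies of one token $c$ and record the probability that $c$ comes next. After $t$ copies, the influence of the prompt on an $L$-layer model is at most of order $(\log t)^{L-1}/t$. A term of this order must leave the prompt in the first layer and then be relayed by the continuation in every later layer. Prompt tokens have not yet interacted in the first layer, so the term is additive in them. Rotary positions make one of its Fourier coefficients a polynomial whose coefficients spell out the prompt.

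To isolate this term directly, with enough accuracy to decode it, we would need exponentially large $t$. Our main technical result removes that requirement. Up to a very small error, the amplitudes of the output sequence are analytic functions of $\log t$ on a complex sector. A polynomially long run therefore determines them at exponentially distant positions.

**Main result.** Let $f(s;\theta)$ be the next-token distribution after the text $s$. We give an algorithm, Echo, that depends only on the vocabulary $\mathcal V$, the depth and the rotary frequencies. For almost every $\theta$, all sufficiently large $n$ and **every** prompt $s$ with $|s|\le n$, it recovers $s$ from values $f(su;\theta)$ in time $n^{O(1)}$. The words $u$ are prefixes of $2|\mathcal V|$ continuations fixed in advance.

**Significance.** To our knowledge, this is the first polynomial-time guarantee for exact prompt recovery from the outputs of a deep Transformer. The prompt may be arbitrarily long compared with the width, and the weights need not be small or near initialization. The exponent of the running time depends only on the rotary frequencies.

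Like the injectivity theorem, our result concerns models evaluated in real arithmetic. Its polynomials are large, and we do not claim a practical attack.

## 2 Rotary Transformers hash their prompts

**Summary.** The outputs of every rotary Transformer contain a linear hash of the prompt, and a fixed filter computes it. This section needs no genericity assumption.

**Setting.** We use pre-norm blocks as in Nikolaou et al., with rotary positions (Su et al., 2021) in place of learned absolute ones. A single parameter vector then defines the model at all lengths.

Let $|\mathcal V|\ge2$, $d\ge3$ and $L\ge1$. Each block has at least one head, of dimension $d_{\rm h}\ge2$. The matrix $\mathrm{Rot}(j)$ rotates the $i$-th coordinate plane by the angle $j\omega_i$. The frequencies $\omega_i$ are fixed real algebraic numbers with $\omega_1\ne0$. This includes the standard choice $\omega_i=10000^{-2(i-1)/d_{\rm h}}$.

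The initial state of a token $a$ is its embedding $E_a\in\mathbb R^d$. Block $\ell$ maps the states $x_j=x_j^{(\ell-1)}$ to

$$
x_t^{(\ell)}=\Phi_\ell\Big(x_t+\sum_h\frac{\sum_{j\le t}e^{S_{h,tj}}\,v_h(x_j)}{\sum_{j\le t}e^{S_{h,tj}}}\Big),\qquad
S_{h,tj}=\frac{\langle Q_h\mathrm{LN}(x_t),\,\mathrm{Rot}(j-t)K_h\mathrm{LN}(x_j)\rangle}{\sqrt{d_{\rm h}}}.
$$

Here $v_h(x)=O_hV_h\mathrm{LN}(x)$ and $\Phi_\ell(x)=x+\mathrm{MLP}(\mathrm{LN}(x))$. The MLP, which may be gated, has a real-analytic activation. Each $\mathrm{LN}$ is a LayerNorm or RMSNorm with $\varepsilon>0$ and its own parameters. The output is $f=\mathrm{softmax}(U\,\mathrm{LN}(x^{(L)}_{\rm last}))$. The vector $\theta$ collects all the parameters, none of which are tied.

Choose a $\mathbb Z$-basis $\nu=(\nu_1,\dots,\nu_r)$ of the additive group generated by the frequencies. Write $\omega_1=k_*\cdot\nu$ and $z=e^{i\omega_1}$. For a function $q$ on the torus $(\mathbb R/2\pi\mathbb Z)^r$, set

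$$\|q\|=\sum_{k\in\mathbb Z^r}|\hat q(k)|\,e^{|k|},$$

where $|k|$ is the $\ell_1$ norm. Finally, fix a *padding token* $c$ and put

$$y_t(s)=f(sc^t;\theta)_c,\qquad t\ge1 .$$

**Theorem 2.1 (The outputs contain a hash).** *For every $\theta$ and $c$ there are constants $C,\bar y$ and a map $\mu:\mathcal V\to\mathbb C$ with $\mu(c)=0$ such that the following holds. For all $n\ge2$ and $|s|\le n$ there are functions $q_p$ with $\|q_p\|\le n^C$ and*

$$
\Big|y_t(s)-\bar y-\frac1t\sum_{p=0}^{L-1}\frac{(\log t)^p}{p!}\,q_p(t\nu)\Big|\le n^Ct^{-3/2}\qquad(t\ge1).
$$

*Moreover,*

$$\hat q_{L-1}(k_*)=\Lambda(s):=\sum_{i=1}^{|s|}\mu(s_i)\,z^{|s|-i}.$$

*Sketch of proof (full proof in Appendix B).* The first block produces a signal of size $1/t$ that is a sum over prompt tokens. Each later block sums this signal over the continuation. The sum gains a logarithm exactly when a frequency of the signal matches a frequency of the attention weights. Contributions that leave the prompt in a later block gain fewer logarithms. ∎

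The number $\Lambda(s)$ is a rolling hash in the style of Karp and Rabin (1987):

$$\Lambda(sa)=z\Lambda(s)+\mu(a).\tag{1}$$

In the next theorem, $\tau$ is an integer that depends only on the frequencies (Lemma A.1).

**Theorem 2.2 (A fixed filter computes the hash).** *For each large integer $B$ there are coefficients $\alpha_t\in\mathbb C$, $1\le t\le3B^{4\tau+12}$, with $\sum_t|\alpha_t|\le2^{B^4}$. They depend only on $B$, $L$ and the frequencies, and can be computed in time polynomial in $B$ and the number of bits required. For every $\theta$ and $c$, all $B\ge B_0(\theta)$ and all $|s|\le B$,*

$$\Big|\sum_t\alpha_t\,y_t(s)-\Lambda(s)\Big|\le2^{-B/3}.$$

*Sketch of proof (full proof in Appendix C).* For $t\ge N^{O(1)}$ we show that $y_t=Y(\log t,t\nu)+O(e^{-N})$, where $Y$ is bounded and holomorphic on a sector in its first argument. A moving average isolates the frequency $\omega_1$. A conformal map and polynomial interpolation carry its amplitude out to $t\approx2^B$. There a finite difference extracts the leading coefficient in Theorem 2.1. ∎

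**Failure cases.** The hash can be degenerate. Two tokens with the same embedding have the same value of $\mu$, and $\mu$ vanishes if all the value matrices of some block vanish. The next section shows that the parameters for which decoding fails form a null set.

## 3 Exact prompt recovery via Echo

**Threat model.** A service places an unknown nonempty prompt $s$ before the user's text. The user chooses a continuation $u$ and a precision $b$. They receive entries of $f(su;\theta)$, each with an arbitrary error of at most $2^{-b}$. The user knows $\mathcal V$, $L$, the frequencies and a bound $n\ge|s|$. They see no weights or hidden states, and cannot query the model without $s$. The running time includes the lengths of all queries and answers.

The values $\mu(a)$ depend on the unknown weights, but (1) lets us measure them with the hidden prompt still in place.

**Example.** If $s=\langle a,a',a\rangle$, then $\Lambda(s)=\mu(a)(z^2+1)+\mu(a')z$. Inserting $a$ before the padding gives $\Lambda(sa)$, and hence $\mu(a)$. Inserting $a'$ gives $\mu(a')$. It remains to decide which of the numbers $\mu(\cdot)z^j$ add up to $\Lambda(s)$. This is a subset-sum problem, which lattice reduction solves at high precision.

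> **Algorithm 1: Echo**
>
> Set $B=4n^4$. For each of two distinct padding tokens $c$:
>
> 1. Read $y_t(s)$ and $y_t(sa)$ to $2B^4$ bits, for all $a\ne c$ and $t\le3B^{4\tau+12}$.
> 2. Apply the filter of Theorem 2.2 to estimate $\Lambda(s)$ and each $\Lambda(sa)$.
> 3. Estimate $\mu(a)=\Lambda(sa)-z\Lambda(s)$.
> 4. Use the nearest-plane algorithm, as in Appendix D, to find integers $x_{a,j}$ with $\sum_{a\ne c}\sum_{0\le j<n}x_{a,j}\mu(a)z^j\approx\Lambda(s)$.
> 5. Form a word of length $n$. Its token $j$ places before the last is $a$ if $x_{a,j}=1$, and $c$ if there is no such $a$. Delete its initial run of $c$'s.
>
> Return the longer of the two words.

**Theorem 3.1 (Correctness of Echo).** *For every $\theta$ outside a set of Lebesgue measure zero there is $n_0(\theta)$ such that, for all $n\ge n_0(\theta)$, Echo recovers every prompt of length at most $n$. It is deterministic and non-adaptive, and reads each probability to $O(n^{16})$ bits. It runs in time polynomial in $n$, with an exponent that depends only on the rotary frequencies.*

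*Sketch of proof (full proof in Appendix D).* A decoding error would give an extremely small integer combination of the numbers $\mu(a)z^j$. A transcendence measure for $z$ rules out such cancellation among the positions of one token. An estimate for sublevel sets of analytic functions rules it out among different tokens, for almost every $\theta$. ∎

**Corollary 3.2 (Recovery after training).** *Draw $\theta_0$ from a distribution with a density. Apply finitely many gradient steps to the cross-entropy loss, on any fixed sequence of mini-batches and with step sizes in $(0,1)$. With probability one, the conclusion of Theorem 3.1 holds for the trained model.*

The proof uses analyticity of the MLPs only near the states of a pure padding sequence. It therefore extends to some non-analytic architectures.

**Corollary 3.3 (ReLU and mixtures of experts).** *Theorem 3.1 also holds if the MLPs use ReLU or are top-$k$ mixtures of experts with softmax gates, provided the ReLU units and router scores have biases.*

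Both corollaries are proved in Appendix D.

## 4 Polynomial precision is necessary

The need for many bits is a property of the problem. It cannot be offset by more queries, more time or knowledge of the weights.

**Theorem 4.1 (Precision lower bound).** *For every $\theta$ there is $c_0>0$ such that, for all large $n$, there are distinct $s,s'\in\mathcal V^n$ with*

$$\|f(su;\theta)-f(s'u;\theta)\|_\infty\le2^{-c_0n^{1/(d_{\rm h}+1)}}\qquad\text{for every continuation }u.$$

*Sketch of proof (full proof in Appendix E).* To $b$ bits, a prompt acts on later positions through $O(b^{d_{\rm h}})$ moments of its keys and values. If $b$ is small, two prompts have the same rounded moments. ∎

For almost every rotary Transformer, $n^{\Theta(1)}$ bits per probability are thus necessary for recovery and sufficient for polynomial-time recovery.

## 5 Related work

**Analytical properties of Transformers.** Sutter et al. (2025) prove injectivity of the full state matrix at initialization. Nikolaou et al. (2025) prove it for the last-token state and after training, and von Strauss (2025) studies the resulting margins. Hu et al. (2026) sketch an extension to output distributions. From Nikolaou et al. we take the method of proving genericity with one witness, and the argument that gradient steps preserve absolute continuity.

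Barbero et al. (2024) and Yona et al. (2025) show that long runs of a token wash out earlier context. Chowdhury (2026) describes positional influence by iterated Cesàro averages. The closest result to Theorem 2.1 is due to Xiang (2026). It bounds a prompt's influence by $O(n(\log t)^{L-1}/t)$, attributes the logarithms to relay through the continuation, and attains the rate in a linear model. The rate and the relay mechanism are therefore known. We identify the leading coefficient as a hash, compute it from a polynomially long run, and decode it.

**Inverse problems in language modeling.** SipIt and the method of Thomas et al. (2025) use the weights and the states at the prompt positions. Morris et al. (2024) and Nazir et al. (2025) train inverters on output probabilities, without exactness guarantees. Model extraction aims at the weights instead of the prompt (Carlini et al., 2024). A recent extraction method also uses repeated tokens and the rotary spectrum (arXiv:2612.30743).

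Decoding one precise linear measurement by lattice reduction follows Lagarias and Odlyzko (1985) and Gamarnik and Zadik (2018). Trefethen (2020) explains how the shape of a domain governs the cost of analytic continuation. Theorem 4.1 uses polynomial approximation of attention, as in Alman and Song (2023).

## 6 Discussion and conclusions

In real arithmetic, hiding both the weights and the activations of a generic rotary Transformer gives its prompt no protection against polynomial-time recovery. Depth does not help, because the later layers relay a linear code written by the first.

The result has limits. It needs full causal attention, a context window polynomially longer than the prompt, and far more precision than deployed models have. We give no bound on $n_0(\theta)$, and an almost-everywhere statement does not certify a particular checkpoint. We also use many outputs, so we do not solve inversion from a single last-token state. Natural next questions are the optimal exponent of the precision, and whether continuations sampled by the model can replace chosen ones.

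## A Preliminaries

Constants $C$, and constants in $O(\cdot)$, may depend on $\theta$ and the architecture. They never depend on the prompt or on $n,t,N,B$.

### A.1 The frequencies

We use two results of Nesterenko and Waldschmidt (1996). The *length* of a polynomial is the sum of the absolute values of its coefficients. The length of an algebraic number is that of its minimal polynomial over $\mathbb Z$.

- Their Theorem 2(1) states that if $\xi$ is real algebraic of degree $m$ and length at most $A$, where $A\ge3$, then
$$|\pi-\xi|\ge\exp\{-1.2\cdot10^6\,m(\log A+m\log m)(1+\log m)\}.$$
- Their Theorem 6(2), first proved by Cijsouw (1974), applies to $z=e^{i\omega_1}$. It states that every nonzero $P\in\mathbb Z[X]$ of degree at most $n$ and length at most $A$ satisfies
$$|P(z)|\ge\exp\{-C_{\omega_1}n^2(n+\log A)\}.\tag{2}$$

**Lemma A.1 (Small divisors).** *There are $\gamma_0>0$ and an integer $\tau\ge1$, depending only on $\nu$, such that $|e^{ik\cdot\nu}-1|\ge\gamma_0|k|^{-\tau}$ for all $k\ne0$.*

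*Proof.* Let $2\pi j$ be the multiple of $2\pi$ nearest to $k\cdot\nu$, so that $j=O(|k|)$. It suffices to bound $|k\cdot\nu-2\pi j|$ below by a constant times a negative power of $|k|$.

If $j=0$, note that $k\cdot\nu$ is a nonzero element of a fixed number field, with bounded denominator and conjugates of size $O(|k|)$. Its norm is bounded away from zero, which gives the bound. If $j\ne0$, apply the first result to $\xi=k\cdot\nu/(2j)$, which has bounded degree and length polynomial in $|k|$. ∎

### A.2 Regularity of the model

Only relative positions matter, so we place $s_i$ at position $i-|s|\le0$ and the padding at positions $1,2,\dots$

Write $\omega_i=k^{(i)}\cdot\nu$. Define $\Gamma_h(x,x',\varphi)$ from $e^{S_{h,tj}}$ by replacing $x_t$ with $x$, $x_j$ with $x'$, and each angle $(j-t)\omega_i$ with $-k^{(i)}\cdot\varphi$. Then

$$e^{S_{h,tj}}=\Gamma_h(x_t,x_j,(t-j)\nu),$$

and $\Gamma_h$ is entire and $2\pi$-periodic in each coordinate of $\varphi$.

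Normalization has bounded range and attention takes convex combinations. Hence all states, on all inputs, lie in one ball $\mathcal K\subset\mathbb R^d$. The maps $\Gamma_h$ and $v_h$ extend holomorphically, with bounded derivatives of each order, to $x,x'$ in a complex neighborhood of $\mathcal K$ and $\|\mathrm{Im}\,\varphi\|_\infty\le2$. The Fourier coefficients of $\Gamma_h$ and of its first two derivatives are therefore $O(e^{-2|k|})$. For real arguments, $\Gamma_h\ge1/C$.

On a sequence of padding tokens alone, every position has the same state:

$$\bar x^{(0)}=E_c,\qquad \bar u_\ell=\bar x^{(\ell-1)}+\sum_hv_h(\bar x^{(\ell-1)}),\qquad \bar x^{(\ell)}=\Phi_\ell(\bar u_\ell).$$

Let $J_\ell$ be the Jacobian of $\Phi_\ell$ at $\bar u_\ell$. Put $\rho(x)=\mathrm{softmax}(U\,\mathrm{LN}(x))_c$, so that $y_t=\rho(x_t^{(L)})$.

When discussing block $\ell$ we abbreviate $x_j=x_j^{(\ell-1)}$ and $\bar x=\bar x^{(\ell-1)}$. We write $v_h'$ for the Jacobian of $v_h$ at $\bar x$, and $\bar\Gamma_h=\Gamma_h(\bar x,\bar x,\cdot)$. The Fourier coefficients of $\bar\Gamma_h$ are $\gamma_h(k)$, and $\gamma_h(0)>0$.

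## B The hash

### B.1 Proof of Theorem 2.1

Write $O_*(X)$ for a quantity bounded by $n^CX$. We prove by induction on $\ell$ that, for $t\ge1$,

$$
x_t^{(\ell)}=\bar x^{(\ell)}+\frac1t\sum_{p<\ell}\frac{(\log t)^p}{p!}\,q_{\ell,p}(t\nu)+O_*(t^{-3/2}),\qquad\|q_{\ell,p}\|=O_*(1).\tag{3}
$$

For $\ell=0$ the sum is empty and the error is zero. Assume (3) for $\ell-1$, and put $\delta_j=x_j-\bar x$. For $j\ge1$ we have $\delta_j=\delta_j^\circ+O_*(j^{-3/2})$, where $\delta_j^\circ$ is the middle term of (3). In particular,

$$\delta_t=O_*(t^{-7/8}),\qquad\sum_{j\le t}|\delta_j|=O_*(t^{1/8}),$$

where the sum includes the prompt positions. Fix a head and drop its index. Its output is $v(\bar x)+\mathrm{Num}_t/\mathrm{Den}_t$, where

$$
\mathrm{Num}_t=\sum_{j\le t}\Gamma(x_t,x_j,(t-j)\nu)\,\big(v(x_j)-v(\bar x)\big),\qquad
\mathrm{Den}_t=\sum_{j\le t}\Gamma(x_t,x_j,(t-j)\nu).
$$

**1) The denominator.** Summing geometric series and using Lemma A.1 gives $\sum_{j=1}^t\bar\Gamma((t-j)\nu)=t\gamma(0)+O(1)$. Hence $\mathrm{Den}_t=t\gamma(0)+O_*(t^{1/8})$. Since $\mathrm{Den}_t\ge t/C$ and $\mathrm{Num}_t=O_*(t^{1/8})$,

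$$\frac{\mathrm{Num}_t}{\mathrm{Den}_t}=\frac{\mathrm{Num}_t}{t\gamma(0)}+O_*(t^{-7/4}).$$

**2) Linearizing the numerator.** Replacing the query state $x_t$ by $\bar x$ changes $\mathrm{Num}_t$ by $O(|\delta_t|\sum_{j\le t}|\delta_j|)=O_*(t^{-3/4})$. The result is $\sum_{j\le t}g_j(t\nu)$, where

$$g_j(\varphi)=\Gamma(\bar x,x_j,\varphi-j\nu)\,\big(v(x_j)-v(\bar x)\big).$$

Translation preserves $\|\cdot\|$, so $\|g_j\|\le C$. For $j\ge1$, Taylor's theorem applied to each Fourier coefficient gives

$$g_j(\varphi)=\bar\Gamma(\varphi-j\nu)\,v'\delta_j^\circ+r_j(\varphi),\qquad\|r_j\|=O_*(j^{-3/2}).$$

Thus $\sum_{j\le0}g_j+\sum_{j\ge1}r_j$ has norm $O_*(1)$, and the terms with $j>t$ contribute $O_*(t^{-1/2})$.

**3) Resonances.** The remaining part of the numerator is the value at $\varphi=t\nu$ of

$$
\sum_{p\le\ell-2}\ \sum_{k,k'}\gamma(k)e^{ik\cdot\varphi}\,v'\hat q_{\ell-1,p}(k')\sum_{j=1}^te^{ij(k'-k)\cdot\nu}\frac{(\log j)^p}{p!\,j}.
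$$

The innermost sum equals

$$\mathbf 1_{k=k'}\frac{(\log t)^{p+1}}{(p+1)!}+c_{p,k'-k}+O\big((1+|k-k'|)^\tau t^{-1/2}\big),$$

with $|c_{p,k'-k}|\le C(1+|k-k'|)^\tau$. For $k=k'$ this follows by comparison with an integral. Otherwise it follows from summation by parts and Lemma A.1.

Since $\gamma(k)=O(e^{-2|k|})$ and $\|q_{\ell-1,p}\|=O_*(1)$, the constants contribute a function of norm $O_*(1)$, and the errors contribute $O_*(t^{-1/2})$. Therefore

$$
\mathrm{Num}_t=\sum_{p\le\ell-2}\frac{(\log t)^{p+1}}{(p+1)!}\sum_k\gamma(k)\,v'\hat q_{\ell-1,p}(k)\,e^{itk\cdot\nu}+g(t\nu)+O_*(t^{-1/2}),
$$

where $\|g\|=O_*(1)$. When $\ell=1$, we have $g=\sum_{j\le0}g_j$.

**4) The leading coefficient.** The block output is $\Phi_\ell(\bar u_\ell+\xi_t)$, where $\xi_t=\delta_t+\sum_h\mathrm{Num}_{h,t}/\mathrm{Den}_{h,t}$. This vector is bounded and is also $O_*(t^{-7/8})$. On bounded sets, $\Phi_\ell(\bar u_\ell+\xi)=\bar x^{(\ell)}+J_\ell\xi+O(|\xi|^2)$. This proves (3).

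The residual term $\delta_t^\circ$ has degree at most $\ell-2$ in $\log t$. So for $\ell\ge2$,

$$\hat q_{\ell,\ell-1}(k_*)=A_\ell\,\hat q_{\ell-1,\ell-2}(k_*),\qquad A_\ell=J_\ell\sum_h\frac{\gamma_h(k_*)}{\gamma_h(0)}\,v_h'.$$

For $\ell=1$, the state at position $j=i-|s|$ is $E_{s_i}$. The shift by $j\nu$ multiplies the coefficient at $k_*$ by $z^{-j}$. Hence $\hat q_{1,0}(k_*)=\sum_i\mathbf b(E_{s_i})z^{|s|-i}$, where

$$\mathbf b(E)=J_1\sum_h\frac{\hat\Gamma_h(E_c,E,k_*)}{\gamma_h(0)}\big(v_h(E)-v_h(E_c)\big).$$

Finally, expand $\rho$ at $\bar x^{(L)}$. The theorem follows with $\bar y=\rho(\bar x^{(L)})$ and

$$\mu(a)=\nabla\rho(\bar x^{(L)})^\top A_L\cdots A_2\,\mathbf b(E_a).\tag{4}$$

Since $\mathbf b(E_c)=0$, we have $\mu(c)=0$. ∎

### B.2 Witness construction

Let $\theta^\circ$ consist of all parameters except the embeddings $E_a$ with $a\ne c$. By (4), $\mu(a)=\mathsf m(E_a,\theta^\circ)$ for a single function $\mathsf m$, and $\mathsf m(E_c,\theta^\circ)=0$.

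**Lemma B.1.** *The function $\mathsf m$ is real-analytic and not identically zero.*

*Proof.* The Fourier coefficients in (4) are integrals of jointly analytic functions over a compact torus, and the denominators are positive. So $\mathsf m$ is analytic.

Since $d\ge3$, there are orthonormal vectors $\mathbf u_1,\mathbf u_2$ orthogonal to the all-ones vector. Choose the parameters as follows.

- All normalization gains are $1$. All biases and all MLP output weights are $0$.
- In each block, $O_h=0$ for every head but the first.
- The first head has $Q=K=\mathbf e_1\mathbf u_1^\top$ and $OV=\mathbf u_2\mathbf u_2^\top$, where $\mathbf e_1$ is a unit vector in the first rotary plane.
- $E_c=\mathbf u_1$ and $E=\mathbf u_1+\mathbf u_2$.
- Row $c$ of $U$ is $\mathbf u_2^\top$, and the other rows vanish.

Normalization multiplies each vector in the span of $\mathbf u_1,\mathbf u_2$ by a positive scalar. Its Jacobian at $\mathbf u_1$ sends $\mathbf u_2$ to a positive multiple of $\mathbf u_2$. We get $v(\mathbf u_1)=0$, so $\bar x^{(\ell)}=\mathbf u_1$ and $J_\ell=I$ for all $\ell$.

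For $x'\in\{E_c,E\}$, the weight $\Gamma(\mathbf u_1,x',\varphi)$ has the form $\exp(\lambda\cos(k_*\cdot\varphi))$ with $\lambda>0$. Expanding the exponential shows that its Fourier coefficients at $0$ and $k_*$ are positive. Thus $\mathbf b(E)$ and every $A_\ell\mathbf u_2$ are positive multiples of $\mathbf u_2$. Also $\nabla\rho(\mathbf u_1)^\top\mathbf u_2>0$, so $\mathsf m>0$ at this point. ∎

## C Computing the hash from a short run

### C.1 Functions on a sector

Define

$$\mathcal S(T)=\{w\in\mathbb C:|\mathrm{Im}\,w|<\mathrm{Re}\,w-\log T\},\qquad\Omega_\sigma=\{\varphi\in(\mathbb C/2\pi\mathbb Z)^r:\|\mathrm{Im}\,\varphi\|_\infty<\sigma\}.$$

The variable $w$ stands for $\log t$. For $|\zeta|\le|e^w|/2$, put $w\oplus\zeta=w+\mathrm{Log}(1+\zeta e^{-w})$, which stands for $\log(t+\zeta)$. This point is within $\log2$ of $w$. Since $\sqrt2\log2<\log3$, it lies in $\mathcal S(T)$ whenever $w\in\mathcal S(3T)$.

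Let $F$ be holomorphic on $\mathcal S(T)$ with $|F|\le A$. Write $\partial^mF(w)$ for the $m$-th derivative of $\zeta\mapsto F(w\oplus\zeta)$ at $0$. Write $\nabla^mF(w)$ for its $m$-th backward difference at $0$, with step $1$. Both are holomorphic in $w$. At $w=\log t$ they are the usual derivative and difference of $t\mapsto F(\log t)$.

For $w\in\mathcal S(3T)$ and $1\le m\le|e^w|/4$,

$$|\partial^mF(w)|,\ |\nabla^mF(w)|\le A\,(4m/|e^w|)^m.\tag{5}$$

Indeed, Cauchy's estimate on discs of radius $|e^w|/4$ gives this bound for the $m$-th derivative throughout $[-m,0]$. The $m$-th difference is an average of those derivatives.

**Lemma C.1 (Summation).** *For each $\sigma>0$ there is $C_\sigma$ with the following property. Let $N\ge2$ and $T\ge C_\sigma N^{\tau+1}$ be integers. Let $g(w,\psi)=\sum_kg_k(w)e^{ik\cdot\psi}$ be holomorphic on $\mathcal S(T/6)\times\Omega_\sigma$, with $|g|\le1$. Then there is a holomorphic $R$ on $\mathcal S(T/2)\times\Omega_{\sigma/2}$, with $|R|\le C_\sigma$, such that for all integers $t\ge T$,*

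$$
\sum_{T<j\le t}g(\log j,j\nu)=\int_{\log T}^{\log t}e^wg_0(w)\,dw+R(\log t,t\nu)-R(\log T,T\nu)+O_\sigma(te^{-N}).
$$

*If $g$ depends holomorphically on parameters, so does $R$.*

*Proof.* We have $|g_k|\le e^{-\sigma|k|}$. The modes with $|k|>2N/\sigma$ therefore contribute $O_\sigma(te^{-N})$.

For $0<|k|\le2N/\sigma$, put $\lambda=e^{-ik\cdot\nu}$ and

$$R_k=\frac1{1-\lambda}\sum_{m=0}^{N-1}\Big(\frac{-\lambda}{1-\lambda}\Big)^m\nabla^mg_k.$$

By (5), $|\nabla^mg_k|\le e^{-\sigma|k|}(8N/T)^m$ on $\mathcal S(T/2)$ for $m\le N$. By Lemma A.1, $8N/(T|1-\lambda|)\le1/e$ if $C_\sigma$ is large. Hence $|R_k|\le2\gamma_0^{-1}|k|^\tau e^{-\sigma|k|}$. At integers $j>T$, applying the operator $(1-\lambda)+\lambda\nabla$ to the geometric sum gives

$$R_k(\log j)-\lambda R_k(\log(j-1))=g_k(\log j)-\Big(\frac{-\lambda}{1-\lambda}\Big)^N\nabla^Ng_k(\log j).$$

The last term has modulus at most $e^{-\sigma|k|-N}$. After multiplication by $\lambda^{-j}$, the left side telescopes in $j$.

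For $k=0$, use the Euler–Maclaurin formula of order $N$. Its boundary term is $R_0=\sum_{m=1}^N(\mathrm B_m/m!)\,\partial^{m-1}g_0$, where the $\mathrm B_m$ are the Bernoulli numbers with $\mathrm B_1=1/2$. They satisfy $|\mathrm B_m|/m!\le4(2\pi)^{-m}$. The remainder is at most $4(2\pi)^{-N}\int_T^t|\partial^Ng_0(\log u)|\,du$. By (5), $R_0$ is bounded and the remainder is $O(te^{-N})$.

Take $R=\sum_{|k|\le2N/\sigma}R_k(w)e^{ik\cdot\psi}$. The bounds on $R_k$ show that it is bounded on $\mathcal S(T/2)\times\Omega_{\sigma/2}$, uniformly in $N$ and $T$. Each operation in its definition preserves holomorphic dependence on parameters. ∎

### C.2 The states are analytic in the logarithm of the position

**Proposition C.2.** *For every $\theta$ there are $C,\sigma>0$ such that the following holds for all integers $N\ge C$, all $|s|\le N$ and all $\ell\le L$. Put $\Theta=N^{\tau+1}$. There is a holomorphic map $X^{(\ell)}$ on $\mathcal S(C\Theta)\times\Omega_\sigma$ with*

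$$|X^{(\ell)}(w,\varphi)-\bar x^{(\ell)}|\le C\,(\Theta/|e^w|)^{1/2}$$

*and, for all integers $t>C\Theta$,*

$$|x_t^{(\ell)}-X^{(\ell)}(\log t,t\nu)|\le Ce^{-N}.$$

*Proof.* We use induction on $\ell$, increasing $C$ and decreasing $\sigma\le1$ at each step. Take $X^{(0)}=E_c$. Suppose $X=X^{(\ell-1)}$ has been constructed.

Collect the attention summands of block $\ell$ in

$$G(x,x',\varphi)=\big(\Gamma_h(x,x',\varphi)v_h(x'),\ \Gamma_h(x,x',\varphi)\big)_h .$$

Then $x_t^{(\ell)}=\Psi(x_t,\mathcal A_t)$, where

$$\mathcal A_t=\frac1t\sum_{j\le t}G(x_t,x_j,(t-j)\nu),\qquad\Psi\big(x,(p_h,z_h)_h\big)=\Phi_\ell\Big(x+\sum_hp_h/z_h\Big).$$

Let $\bar G(x)$ be the mean of $G(x,\bar x,\cdot)$ over the torus. Since $\gamma_h(0)>0$, the map $\Psi$ is holomorphic near $(\bar x,\bar G(\bar x))$, where its value is $\bar x^{(\ell)}$.

**1) Splitting the sum.** Fix a small complex ball $\mathcal B$ about $\bar x$ on which the bounds of §A.2 hold. Take $T=\lceil C_1\Theta\rceil$ with $C_1\ge C_\sigma$. Choose $C_1$ so large that $X$ is defined on $\mathcal S(T/6)\times\Omega_\sigma$ and maps it into the concentric ball of half the radius. For large $N$ we then have $x_j\in\mathcal B$ for all $j>T$.

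For $x\in\mathcal B$ and $\varphi\in\Omega_\sigma$, apply Lemma C.1 to each coordinate of the bounded map

$$g^{x,\varphi}(w,\psi)=G(x,X(w,\psi),\varphi-\psi),$$

obtaining $R^{x,\varphi}$. On $\mathcal S(T)\times\Omega_{\sigma/2}\times\mathcal B$ define the holomorphic map

$$
\mathcal A(w,\varphi,x)=e^{-w}\Big[\sum_{j\le T}G(x,x_j,\varphi-j\nu)+\int_{\log T}^we^{w'}g_0^{x,\varphi}(w')\,dw'+R^{x,\varphi}(w,\varphi)-R^{x,\varphi}(\log T,T\nu)\Big].
$$

The first sum contains the true states of the prompt and of the early padding. We use only that they lie in $\mathcal K$.

**2) Accuracy.** Let $t>T$. In $\mathcal A_t$, replace the query state by $X(\log t,t\nu)$, and replace each key state $x_j$ with $j>T$ by $X(\log j,j\nu)$. There are at most $2t$ summands and $G$ is Lipschitz, so the change is $O(e^{-N})$. Lemma C.1 now gives, uniformly in $t$,

$$\mathcal A_t=\mathcal A\big(\log t,t\nu,X(\log t,t\nu)\big)+O(e^{-N}).\tag{6}$$

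**3) Size on the sector.** The mean of a periodic holomorphic function is unchanged by a complex translation within its domain. So the induction hypothesis gives

$$g_0^{x,\varphi}(w')=\bar G(x)+O\big((\Theta/|e^{w'}|)^{1/2}\big).$$

Integrate along the segment from $\log T$ to $w$, on which $|dw'|\le\sqrt2\,d\,\mathrm{Re}\,w'$. The integral is $(e^w-T)\bar G(x)+O((\Theta|e^w|)^{1/2})$. The other terms in the bracket are $O(T+N)=O(\Theta)$. Hence

$$\mathcal A(w,\varphi,x)=\bar G(x)+O\big((\Theta/|e^w|)^{1/2}\big).\tag{7}$$

**4) The next layer.** Put

$$X^{(\ell)}(w,\varphi)=\Psi\big(X(w,\varphi),\ \mathcal A(w,\varphi,X(w,\varphi))\big).$$

By (7), the argument of $\Psi$ is within $O((\Theta/|e^w|)^{1/2})$ of $(\bar x,\bar G(\bar x))$. For large $C_2$, the map $X^{(\ell)}$ is therefore holomorphic on $\mathcal S(C_2\Theta)\times\Omega_{\sigma/2}$ and satisfies the first bound. The second follows from (6), because $\Psi$ is Lipschitz near that point. ∎

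Composing with $\rho$ and enlarging $C$, we obtain a holomorphic $Y$ on $\mathcal S(C\Theta)\times\Omega_\sigma$ with

$$|Y|\le C,\qquad y_t=Y(\log t,t\nu)+O(e^{-N})\quad\text{for all integers }t>C\Theta.\tag{8}$$

There is no upper limit on $t$ in (8).

### C.3 Proof of Theorem 2.2

Throughout, $B$ is sufficiently large. Set

$$N=B^4,\qquad W=N^{\tau+1},\qquad T=N^{\tau+3},\qquad M=8B^3.$$

Let $\kappa$ be the $N$-fold convolution of the uniform distribution on $\{0,\dots,W-1\}$, and define

$$\tilde y(t)=\sum_j\kappa_j\,z^{-(t+j)}\,y_{t+j}.$$

**1) The average removes other frequencies.** Suppose a sequence $F$ satisfies $|\nabla^mF(j)|\le AW^{-m}$ for $0\le m\le N$ and $j\ge t+m$. Then, for $|\lambda|=1$ and $\lambda\ne1$,

$$\Big|\sum_j\kappa_j\lambda^jF(t+j)\Big|\le A\Big(\frac3{W|1-\lambda|}\Big)^N.\tag{9}$$

To prove this, sum by parts $N$ times. This shows that $(1-\lambda)^N$ times the sum equals

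$$\sum_j\lambda^j\sum_{m=0}^N\binom Nm(\nabla^{N-m}\kappa)_{j-m}\,\nabla^mF(t+j).$$

Placing each difference on a separate convolution factor gives $\|\nabla^{N-m}\kappa\|_1\le(2/W)^{N-m}$. The binomial theorem then gives (9).

If $\lambda=e^{i(k-k_*)\cdot\nu}$ with $k\ne k_*$ and $|k|=O(N)$, Lemma A.1 shows that the right side of (9) is at most $Ae^{-N}$.

Now expand $Y=\sum_kY_k(w)e^{ik\cdot\varphi}$ in (8), where $|Y_k|\le Ce^{-\sigma|k|}$. The modes with $|k|>2N/\sigma$ contribute $O(e^{-N})$. For the other modes and $t>T$, inequality (5) verifies the hypothesis of (9), because $4N/T\le1/W$. Therefore

$$\tilde y(t)=\tilde Y(\log t)+O(e^{-N})\quad(t>T),\qquad\tilde Y(w)=\sum_j\kappa_j\,Y_{k_*}(w\oplus j).\tag{10}$$

Since $T\ge3C\Theta$ and $NW\le T/2$, the function $\tilde Y$ is holomorphic and bounded by $C$ on $\mathcal S(T)$.

**2) Extrapolation.** Put $\zeta(t)=(\log_2(t/T))^{-2}$. The function

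$$F(\zeta)=\tilde Y(\log T+\zeta^{-1/2}\log2)$$

is holomorphic and bounded by $C$ on $\mathrm{Re}\,\zeta>0$. It satisfies $F(\zeta(t))=\tilde Y(\log t)$ for $t>T$.

Take the nodes $\zeta_m=\zeta(2T+m)$ for $0\le m<M$. On $[2T,3T]$ we have $1/(5T)\le|\zeta'|\le2/T$. So the nodes lie in $[1-2M/T,1]$ and are at least $1/(5T)$ apart. Let $\mathcal P$ be the polynomial of degree less than $M$ with $\mathcal P(\zeta_m)=\tilde y(2T+m)$.

The target positions are $t_i=2^{B+i}$ for $0\le i<L$. Put $h=1/(2B^2)$. Each $\zeta_*=\zeta(t_i)$ lies in $[2h,1]$, and $2M/T\le h/2$. By Hermite's formula, the error at $\zeta_*$ of the polynomial interpolating $F$ at the nodes is

$$\frac1{2\pi i}\oint_{|\xi-1|=1-h}\ \prod_m\frac{\zeta_*-\zeta_m}{\xi-\zeta_m}\cdot\frac{F(\xi)}{\xi-\zeta_*}\,d\xi .$$

Each factor of the product has modulus at most $(1-2h)/(1-3h/2)\le1-h/2$, and $|\xi-\zeta_*|\ge h$. The error is thus $O(h^{-1}e^{-Mh/2})=O(B^2e^{-2B})$.

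The moduli of the Lagrange basis polynomials at $\zeta_*$ sum to at most $M(5T)^M=e^{O(B^3\log B)}$. The errors $O(e^{-B^4})$ in (10) remain negligible after multiplication by this factor. Using (10) both at the nodes and at $t_i$, we obtain

$$\mathcal P(\zeta(t_i))=\tilde y(t_i)+O(B^2e^{-2B}).\tag{11}$$

**3) Reading the leading coefficient.** Apply Theorem 2.1 with $n=B$. For $t=t_i$ and $0\le j\le NW$,

$$\frac{(\log(t+j))^p}{t+j}=\frac{(\log t)^p}{t}+O(B^Ct^{-3/2}).$$

The modes of $q_p$ with $|k|>N$ have total size at most $B^Ce^{-N}$. Inequality (9), applied to constant sequences, removes the other modes $k\ne k_*$. It also removes $\bar y$, since $k_*\ne0$. Consequently

$$t_i\,\tilde y(t_i)=\sum_{p<L}\hat q_p(k_*)\frac{(\log t_i)^p}{p!}+O(B^C2^{-B/2}).\tag{12}$$

The numbers $\log t_i$ form an arithmetic progression with step $\log2$. Define the coefficients $\alpha_t$ by the finite difference

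$$
\sum_t\alpha_ty_t=(\log2)^{1-L}\sum_{i=0}^{L-1}(-1)^{L-1-i}\binom{L-1}{i}\,t_i\,\mathcal P(\zeta(t_i)).
$$

By (11) and (12), this equals $\hat q_{L-1}(k_*)=\Lambda(s)$ up to an error of

$$O(B^C2^{-B/2}+2^BB^2e^{-2B})\le2^{-B/3}.$$

The expression is linear in the $y_t$ and does not involve $\theta$. It uses only $t\le2T+M+NW\le3T$, and $\sum_t|\alpha_t|\le e^{O(B^3\log B)}\le2^{B^4}$. Its coefficients are obtained from $z$ and logarithms of rationals by polynomially many arithmetic operations, in the explicit sums and products above. All intermediate values, and the reciprocals of all divisors, are at most $2^{\mathrm{poly}(B)}$. The coefficients can therefore be computed in polynomial time. ∎

## D Inverting the hash

Fix $c$ and put $D=n(|\mathcal V|-1)$. Consider the $D$ numbers $\xi_{a,j}=\mu(a)z^j$, where $a\ne c$ and $0\le j<n$.

**Lemma D.1 (No small integer relations).** *There is a constant $C$ such that, for almost every $\theta$ and all sufficiently large $n$, every nonzero $m\in\mathbb Z^D$ with $\|m\|_\infty\le2^D$ satisfies*

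$$\Big|\sum_{a,j}m_{a,j}\,\xi_{a,j}\Big|\ge e^{-Cn^3}.$$

*Proof.* Countably many cubes centered at the origin cover the parameter space. So we may draw $\theta$ uniformly from one of them, and its coordinates are then independent.

**1) Anti-concentration.** Fix $a\ne c$ and let $E'$ be an independent copy of $E_a$. By Lemma B.1 and the identity $\mathsf m(E_c,\theta^\circ)=0$, the analytic function

$$\Delta=\mathsf m(E_a,\theta^\circ)-\mathsf m(E',\theta^\circ)$$

is not identically zero. Take its real or imaginary part, whichever is nonzero.

Near any point, after a linear change of coordinates, the Weierstrass preparation theorem writes this part as a unit times a monic polynomial in one coordinate. A monic polynomial of degree $k\ge1$ has modulus at most $\epsilon$ on a set of length at most $2k\epsilon^{1/k}$. Fubini's theorem and compactness give $\chi>0$ with $\Pr[|\Delta|\le2\epsilon]=O(\epsilon^{2\chi})$.

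Let $Z$ be any measurable function of the parameters other than $E_a$. Conditioning on those parameters and applying Jensen's inequality gives

$$\Pr[|\mu(a)-Z|\le\epsilon]^2\le\Pr[|\Delta|\le2\epsilon].$$

Hence $\Pr[|\mu(a)-Z|\le\epsilon]=O(\epsilon^\chi)$, uniformly in $Z$.

**2) Union bound.** Fix $m$ and put $P_a(X)=\sum_jm_{a,j}X^j$. The sum in the lemma is $\sum_a\mu(a)P_a(z)$. Choose $a$ with $P_a\ne0$. Its length is at most $n2^D$, so (2) gives $|P_a(z)|\ge e^{-C'n^3}$, where $C'$ depends only on $\omega_1$ and $|\mathcal V|$.

The values $\mu(a')$ for $a'\ne a$ do not depend on $E_a$. By step 1, the sum has modulus less than $e^{-n^3}|P_a(z)|$ with probability $O(e^{-\chi n^3})$. There are $e^{O(n^2)}$ choices of $m$. The Borel–Cantelli lemma completes the proof, with $C=C'+1$. ∎

**Proof of Theorem 3.1.** Let $\theta$ satisfy Lemma D.1 for both padding tokens, and let $n$ be large. Fix one padding token $c$, and put $\eta=2^{-n^4}=2^{-B/4}$.

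The errors in the answers change each filter output by at most $2^{-B^4}$. By Theorem 2.2 and (1), steps 1–3 estimate $\Lambda(s)$ and every $\mu(a)$ within $O(2^{-B/3})$. We thus obtain Gaussian rationals $\tilde\Lambda$ and $\tilde\xi_{a,j}$, of $O(B)$ bits each, within $\eta$ of $\Lambda(s)$ and $\xi_{a,j}$.

Identify $\mathbb C$ with $\mathbb R^2$. Step 4 uses the lattice and target

$$\Big\{\Big(m,\ \eta^{-1}\sum_{a,j}m_{a,j}\tilde\xi_{a,j}\Big):m\in\mathbb Z^D\Big\}\subset\mathbb Q^{D+2},\qquad(0,\ \eta^{-1}\tilde\Lambda).$$

Let $x_{a,j}=1$ if $j<|s|$ and $s_{|s|-j}=a$, and let $x_{a,j}=0$ otherwise. Then $\Lambda(s)=\sum x_{a,j}\xi_{a,j}$. The lattice point given by $x$ is therefore within $\sqrt D+D+1\le3D$ of the target.

For a rational lattice of rank $D$, the nearest-plane algorithm runs in polynomial time and returns a lattice point whose distance to the target is at most $2^{D/2}$ times the minimum (Babai, 1986). Let $x'$ be its coefficient vector, and put $m=x-x'$. The lattice vector given by $m$ has norm at most $3D(1+2^{D/2})\le2^D$. Hence $\|m\|_\infty\le2^D$ and

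$$\Big|\sum_{a,j}m_{a,j}\xi_{a,j}\Big|\le(D+1)2^D\eta<e^{-Cn^3}.$$

Lemma D.1 forces $m=0$. Step 5 therefore returns $s$ with its initial run of $c$'s removed. The first token of $s$ differs from at least one of the two padding tokens, so the longer output is $s$.

The continuations have length $O(n^{16\tau+48})$, and each answer has $O(n^{16})$ bits. The lattice has rank $O(n)$ and entries of $O(n^4)$ bits. The depth and vocabulary affect only constant factors in the running time. ∎

**Proof of Corollary 3.2.** We check that the argument of Nikolaou et al. applies to the rotary model. Near $\theta=0$, all hidden states are $O(|\theta|)$. The logits are therefore $U\beta+O(|\theta|^3)$, where $\beta$ is the bias of the final normalization, or zero if there is none. A mini-batch loss equals

$$\log|\mathcal V|+\langle\mathbf w,U\beta\rangle+O(|\theta|^3),$$

where $\mathbf w$ is the uniform distribution minus the mean target $\bar{\mathbf p}$. We have $|\mathbf w|^2=|\bar{\mathbf p}|^2-1/|\mathcal V|<1$ and $|\langle\mathbf w,U\beta\rangle|\le|\mathbf w||\theta|^2/2$. So the Hessian at $0$ has norm less than $1$.

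The Jacobian determinant of a gradient step is thus analytic and nonzero at $0$, and it vanishes only on a null set. The complement is covered by countably many open sets on which the step is a diffeomorphism. Preimages of null sets are therefore null. Iterating, the trained parameters almost surely avoid the exceptional set of Theorem 3.1. ∎

**Proof of Corollary 3.3.** Consider the padding states. There, each ReLU pre-activation is its own bias plus a function of the other parameters. The same is true of each router score. For almost every $\theta$, no such pre-activation vanishes and no two scores of a router tie.

Each $\Phi_\ell$ then agrees near $\bar u_\ell$ with the analytic map obtained by freezing its active units and selected experts. Appendices B.1 and C use only that $\Phi_\ell$ is analytic near $\bar u_\ell$ and bounded on bounded sets. So Theorems 2.1 and 2.2 hold, with the map $\mu$ of the frozen network.

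The witness of Lemma B.1 has zero MLP outputs, so it works for every frozen pattern. There are finitely many patterns, and Lemma D.1 holds for all of them outside one null set. The proof of Theorem 3.1 then applies unchanged. ∎

## E Proof of Theorem 4.1

It suffices to treat nonempty continuations. Appending a common token to the two prompts then covers the empty one.

Place a prompt of length $n$ at positions $j\le0$. The score of a head is $\langle\mathbf q_t,\mathbf k_j\rangle$, where the rotated query $\mathbf q_t=\mathrm{Rot}(t)Q_h\mathrm{LN}(x_t)$ and key $\mathbf k_j=\mathrm{Rot}(j)K_h\mathrm{LN}(x_j)/\sqrt{d_{\rm h}}$ are bounded by $C$. The prompt affects later positions only through the functions

$$F_{\ell,h}(\mathbf q)=\sum_{j\le0}e^{\langle\mathbf q,\mathbf k_j\rangle}\big(v_h(x_j),1\big),\qquad|\mathbf q|\le C .$$

By causality, these functions do not depend on the continuation.

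Let $m\ge\log n$ be a large integer. The Taylor polynomial of degree $m$ approximates $F_{\ell,h}$ within $n(C/m)^m\le e^{-m}$. It has at most $(m+1)^{d_{\rm h}}$ vector coefficients, each of size $e^{O(m)}$. Rounding them to multiples of $e^{-C'm}$ changes the polynomial by at most $e^{-m}$ on the ball, if $C'$ is large.

All the rounded polynomials together are described by $O(m^{d_{\rm h}+1})$ bits. This is fewer than $n$ bits when $m=\lfloor c_1n^{1/(d_{\rm h}+1)}\rfloor$ and $c_1$ is small. Two distinct prompts $s,s'$ then have the same description, so their functions $F_{\ell,h}$ differ by at most $4e^{-m}$.

Fix a nonempty continuation $u$. Let $\Delta_\ell$ be the largest distance between corresponding layer-$\ell$ states of $su$ and $s'u$ at positions $t\ge1$. Then $\Delta_0=0$.

In block $\ell$ at position $t$, the attention numerators and denominators of the two runs differ by $O(e^{-m}+(n+t)\Delta_{\ell-1})$. They have size $O(n+t)$, and the denominators are at least $(n+t)/C$. Since $\Phi_\ell$ is Lipschitz on bounded sets,

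$$\Delta_\ell\le C(\Delta_{\ell-1}+e^{-m}).$$

The output distributions therefore differ by $O(e^{-m})$, uniformly in $u$. For large $n$ this is at most $2^{-m}$. ∎
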